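\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,geometry,times}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\B}{\mathbb{B}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Exact Gaussian coupling rates in probability for the weighted bootstrap on smooth test functions, with an application to kernel density estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent This note determines how closely, in probability, the weighted bootstrap empirical process can be coupled with a Brownian bridge on functions whose $r$th derivative has bounded variation. The weights are normalized i.i.d.\ non-normal variables with an exponential moment. The functions are supported in a compact interval near which the density is continuous and positive. The exact rate is $n^{-(r+1)(1-1/k)}$, provided $k\le 2r+1$, where the integer $k\ge2$ depends on the weights and on what is required of the bridge. Among nonnegative laws of unit mean and variance, only the double-or-nothing law gives $k=3$; all others give $k=2$. Its advantage disappears if the approximating process must be independent of the sample. For a bridge independent of the sample but run at the empirical time change, $k$ is the number of normal moments matched by the weights. We obtain the corresponding rates for bootstrapped kernel density estimators on such an interval. For the Epanechnikov kernel and bandwidth $n^{-1/5}$, the bound $n^{-1/2}\log n$ of Bouzebda and El-Dakkak is replaced by the exact rate $n^{-4/5}$ for their weights. With double-or-nothing weights and unrestricted bridges, the exact rate is $n^{-17/15}$.
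\end{abstract}

\section{Introduction and Main Results}

Let $X_1,X_2,\ldots$ be independent observations from a distribution function $F$, and write $F_n$ for the empirical distribution function of the first $n$. Efron's bootstrap \cite{Efron} replaces the masses $1/n$ of $F_n$ by multinomial frequencies. The weighted bootstrap \cite{Rubin,MN} admits other random masses. We build them from i.i.d.\ real variables $Z,Z_1,Z_2,\ldots$, independent of the observations, which satisfy
\begin{enumerate}
\item[(A1)] $EZ=1$, $\mathrm{Var}\,Z=\sigma^2>0$, and $Z$ is not normal;
\item[(A2)] $Ee^{t|Z|}<\infty$ for some $t>0$.
\end{enumerate}
With $T_n=Z_1+\cdots+Z_n$, put
\[
F_n^*(t)=\sum_{i=1}^n\frac{Z_i}{T_n}\one\{X_i\le t\},\qquad
\alpha_n^*(t)=\sigma^{-1}\sqrt n\,(F_n^*(t)-F_n(t)),
\]
and set $F_n^*=F_n$ if $T_n=0$. For strictly positive $Z$ and $\sigma=1$, Bouzebda and El-Dakkak \cite{BE} give Brownian bridges $B_n^*$ with
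\begin{equation}\label{BE}
\sup_t|\alpha_n^*(t)-B_n^*(F(t))|=O_P(n^{-1/2}\log n).
\end{equation}
They deduce the same bound for the bootstrapped kernel density estimator. This is the rate of Koml\'os, Major and Tusn\'ady \cite{KMT}; see \cite{CHK,HKS} for earlier bootstrap versions. It depends neither on the law of the weights nor on the smoothness of the kernel.

Both features have been studied in other coupling problems. Cattaneo and Yu \cite{CY} use smoothness to improve the multivariate results of Rio \cite{Rio}, but their rate on the line is still $n^{-1/2}\log n$. Cattaneo, Masini and Underwood \cite{CMU} use higher moment matching, with rates that approach $n^{-1/2}$ from above as more moments agree. Huang, Lin, Wang and Pang \cite{HLWP} show that skewness forces a root mean square error of order at least $n^{-1/2}$ for the ordinary empirical process, however smooth the test functions. We show that, for errors \emph{in probability}, the weights determine a hierarchy of exponents beyond $1/2$, and we prove matching lower bounds.

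We work on a compact interval $J$ of positive length such that
\begin{enumerate}
\item[(A3)] $F$ has a density $f$, continuous and positive on a neighbourhood of $J$.
\end{enumerate}
For an integer $r\ge1$, define
\[
\|w\|_r=\sup\Big\{\Big|\int g\,dw\Big|:\ \mathrm{supp}\,g\subset J,\ \mathrm{TV}(g^{(r)})\le1\Big\}.
\]
Here $g^{(r)}$ is the distributional derivative and TV is total variation on $\mathbb R$. Integrals against Brownian paths are defined by integration by parts.

The answer depends on what is required of the bridge. In \cite{BE} the bridges are described as independent of the observations and the weights. A bridge independent of both jointly cannot approximate $\alpha_n^*$, so we distinguish three problems. Let $k_Z\ge2$ be the largest integer such that $z=(Z-1)/\sigma$ has the same first $k_Z$ moments as a standard normal variable. It is finite by (A1). Each problem has its admissible bridges, its approximating process $\B_n$ and its \emph{order} $k$:
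\begin{center}
\begin{tabular}{llll}
 & admissible bridges $B_n^*$ & $\B_n(t)$ & $k$\\ \hline
(P1) & all & $B_n^*(F(t))$ & $\min(k_Z,3)$\\
(P2) & independent of the sample & $B_n^*(F(t))$ & $2$\\
(P3) & independent of the sample & $B_n^*(F_n(t))$ & $k_Z$
\end{tabular}
\end{center}
The probability space may be enlarged. We call $a_n$ the \emph{exact rate} of an error $D_n$ if
\begin{enumerate}
\item[(i)] some admissible sequence of bridges gives $D_n=O_P(a_n)$;
\item[(ii)] for each $\eta>0$ there is $c>0$ such that every admissible sequence satisfies
$\liminf_n P(D_n\ge ca_n)\ge1-\eta$.
\end{enumerate}

\begin{theorem}\label{T1}
Assume {\rm(A1)--(A3)}, and consider any of the three problems. If $k\le2r+1$, then the exact rate of $\|\alpha_n^*-\B_n\|_r$ is
\[
n^{-(r+1)(1-1/k)}.
\]
\end{theorem}
In (P1) and (P2), the condition $k\le 2r+1$ holds for every $r\ge1$. All proofs are in Section \ref{proofs}.

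\vskip7pt
\noindent{\bf Remark 1.} If $Z\ge0$ and $\sigma=1$, then $Ez^3=E[Z(Z-2)^2]$. Hence $k_Z=2$, with a single exception: the \emph{double-or-nothing} law $P(Z=0)=P(Z=2)=1/2$ has $k_Z=3$. All the weights allowed in \cite{BE} therefore have exact rate $n^{-(r+1)/2}$. Relaxing strict positivity to nonnegativity admits exactly one law that does better. Its rate in (P1) is $n^{-2(r+1)/3}$, and no law satisfying (A1)--(A2), signed or not, improves on this in (P1). In (P2) its rate falls back to $n^{-(r+1)/2}$. Independence from the sample can thus cost a power of $n$.

\vskip7pt
\noindent{\bf Remark 2.} In (P3) the order can be arbitrarily large. If $z$ has the law given by Gauss--Hermite quadrature with $p\ge2$ nodes, then $k_Z=2p-1$, and $Z>0$ for small $\sigma$.

\vskip7pt
\noindent The next result shows that the exponent stops improving at $k=2r+2$. Its second part is the analogue of the classical lower bound in \cite{KMT}. By Remark 1, it shows that (\ref{BE}) is sharp for every weight law allowed in \cite{BE}.

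\begin{theorem}\label{T2}
Assume {\rm(A1)--(A3)}.
\begin{enumerate}
\item[(a)] In {\rm(P3)}, let $r\ge1$, $k\ge2r+2$ and $\varepsilon>0$. Some admissible bridges give $\|\alpha_n^*-\B_n\|_r=O_P(n^{-r-1/2+\varepsilon})$. All admissible bridges satisfy $P(\|\alpha_n^*-\B_n\|_r\ge n^{-r-1/2-\varepsilon})\to1$.
\item[(b)] In any of the problems, if $k=2$, there is $c>0$ such that all admissible bridges satisfy $P(\sup_t|\alpha_n^*(t)-\B_n(t)|\ge cn^{-1/2}\log n)\to1$.
\end{enumerate}
\end{theorem}

\noindent{\bf Remark 3.} The upper bounds do not use the Hungarian construction. We first show that the bootstrap process, even with lattice weights, contains an independent Gaussian summand up to a negligible error. We then integrate by parts against that summand, one scale at a time. Small terms are charged to the coupling error and large ones to the exceptional probability.

Several ingredients are borrowed. Matching moments with a Gaussian-divisible law comes from random matrix theory \cite{TV,EYY}. Passing noise to a neighbouring cell is the idea of sigma-delta quantization \cite{DD}. Gaussian smoothing in replacement and transport arguments is used in \cite{Lopes,Bonis}, and the piecewise polynomial decomposition is that of \cite{Alpert}. The critical resolution is $n^{1-1/k}$ cells; for $k=2$ a similar threshold appears in the comparison of multinomial and normal experiments \cite{Carter}. The lower bounds compare exponential moments over many windows, in the spirit of the Erd\H os--R\'enyi law \cite{ER}.

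\section{An application to kernel density estimation}

For an integer $r\ge0$, consider the following conditions on a kernel $K$:
\begin{enumerate}
\item[(K1)] $K$ is right-continuous with compact support, and $K^{(r)}$ has bounded variation;
\item[(K2)] $K^{(r)}$ has at least one jump.
\end{enumerate}
Both hold for the uniform kernel with $r=0$, the triangular and Epanechnikov kernels with $r=1$, and the biweight kernel with $r=2$. Let $f_{n,h}(x)=h^{-1}\int K((x-s)/h)\,dF_n(s)$, and define $f^*_{n,h}$ in the same way from $F_n^*$. In the normalization of \cite{BE}, the approximation error on $J$ is
\[
D_n(h)=\sup_{x\in J}\Big|\sigma^{-1}\sqrt{nh^2}\,\big(f^*_{n,h}(x)-f_{n,h}(x)\big)-\int K\Big(\frac{x-s}h\Big)d\B_n(s)\Big|.
\]
Put $\ell=n^{-1+1/k}$ and
\begin{equation}\label{rho}
\rho_n(h)=\begin{cases}
\ell^{\,r+1}h^{-r},& h\ge\ell,\\[2pt]
h\,\big\{(\ell/h)\log(e\ell/h)\big\}^{k/2},& h\le\ell .
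\end{cases}
\end{equation}

\begin{theorem}\label{T3}
Assume {\rm(A1)--(A3)} and {\rm(K1)}, and consider any of the three problems. Let $0<\delta<1$, and let $h_n\to0$ with $h_n\ge n^{\delta-1}$.
\begin{enumerate}
\item[(a)] If $k\le2r+1$, there are $h_0>0$ and admissible bridges such that
\[
\sup_{n^{\delta-1}\le h\le h_0}D_n(h)/\rho_n(h)=O_P(1).
\]
If {\rm(K2)} also holds, then $\rho_n(h_n)$ is the exact rate of $D_n(h_n)$.
\item[(b)] If $r=0$, $k=2$ and {\rm(K2)} holds, there is $c>0$ such that all admissible bridges satisfy $P(D_n(h_n)\ge cn^{-1/2}\log n)\to1$.
\end{enumerate}
\end{theorem}

\noindent{\bf Remark 4.} Take $h_n=n^{-1/5}$. For the Epanechnikov kernel, the exact rates for $k=2,3$ are $n^{-4/5}$ and $n^{-17/15}$. For the biweight kernel, those for $k=2,3,5$ are $n^{-11/10}$, $n^{-8/5}$ and $n^{-2}$. The bound $n^{-1/2}\log n$ in \cite[Theorem 3]{BE} is stated on the whole line. Our improvement is on $J$, and we make no claim about the tails of $f$ or about moments of the error.

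\section{Proofs}\label{proofs}

After an affine change of variable, we may assume that $J\subset(0,1)$, that $f$ is continuous and positive on $[0,1]$, and that $P(X_1\in[0,1])<1$. Constants $c,C>0$ do not depend on $n$, on $h$, or on the parameters $A,M,\eta$ below, unless a subscript says so. Write $z_i=(Z_i-1)/\sigma$, let $\bar z$ be the mean of $z_1,\dots,z_n$, and let $\kappa_q$ be the $q$th cumulant of $z$. When $T_n\ne0$,
\begin{equation}\label{rep}
\int g\,d\alpha_n^*=\frac{1}{(1+\sigma\bar z)\sqrt n}\sum_{i=1}^n(z_i-\bar z)g(X_i).
\end{equation}

Let $r\ge1$. If $k\le2r+1$, define $\rho_n$ by (\ref{rho}). With $\varepsilon=\min(\delta,1/k)/2$, it satisfies
\begin{equation}\label{floor}
\rho_n(h)\ge n^{\varepsilon-1/2}(nh)^{-r},\qquad n^{\delta-1}\le h\le1.
\end{equation}
If $k\ge2r+2$, fix any $\varepsilon>0$ and define $\rho_n$ by equality in (\ref{floor}). Let $\mathcal G(h)$ consist of the functions $g$ supported in a subinterval of $J$ of length at most $h$, with $\mathrm{TV}(g^{(r)})\le h^{-r}$. They satisfy $|g|\le1$. Set
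\[
\N(\mu)=\sup_{n^{\delta-1}\le h\le1}\ \sup_{g\in\mathcal G(h)}\frac{|\int g\,d\mu|}{\rho_n(h)}.
\]

\begin{proposition}\label{up}
For $r\ge1$, there are admissible bridges with $\N(d\alpha_n^*-d\B_n)=O_P(1)$.
\end{proposition}

\begin{proposition}\label{low}
Assume {\rm(K1)--(K2)} with $r\ge0$, and let $h=h_n\to0$ and $\beta>0$. There is $c>0$, and for each $\eta>0$ there is $a_\eta\in(0,1/e)$, with the following property. If $L=L_n$ satisfies $n^{\beta-1}\le L\le a_\eta\min(h,\ell)$ for large $n$, and $u=\ell/L$, then all admissible bridges satisfy
\[
\liminf_n P\Big(D_n(h)\ge cL^{r+1}h^{-r}(u\log u)^{k/2}\Big)\ge1-\eta .
\]
\end{proposition}

\noindent{\bf Proof of Theorems \ref{T1}, \ref{T2} and \ref{T3}.}
The upper bounds in Theorems \ref{T1} and \ref{T2} follow from Proposition \ref{up} at $h=1$. For Theorem \ref{T3}, apply that proposition on a slightly larger interval. For small $h$, the function $K((x-\cdot)/h)$ is a bounded multiple of a member of $\mathcal G(Ch)$ with $C\ge1$, and $\rho_n$ is nonincreasing.

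For the lower bound in Theorem \ref{T3}(a), take $L=a_\eta\min(h_n,\ell)$ in Proposition \ref{low}. For part (b), take $L=n^{\beta-1}$ with $\beta<\min(\delta,1/2)$.

For the remaining bounds, use a B-spline kernel of degree $r$ and $h=n^{-1/4}$, with $D_n$ taken over an interval in the interior of $J$. Then $\|\alpha_n^*-\B_n\|_r\ge ch^rD_n(h)$, and for $r=0$ the same holds with the supremum norm. The choice $L=a_\eta\ell$ gives Theorem \ref{T1}. The choice $L=n^{\beta-1}$ with small $\beta$ gives Theorem \ref{T2}, because then $L^{r+1}u^{k/2}=n^{-r-1/2+\beta(r+1-k/2)}$. \hfill$\Box$

\vskip7pt
\noindent{\bf Proof of Proposition \ref{up}.}
We use the following form of Gaussian integration by parts. Let $\xi$ be a standard Gaussian vector in a Euclidean space, let $\Phi$ be a Borel function with values in $[0,1]$, and put $\Phi_c(y)=E\Phi(y+c\xi)$. For a tensor $\tau$ of order $q$, let $|\tau|$ be its Hilbert--Schmidt norm and $W_q(\tau)$ its contraction with the $q$th Hermite tensor of $\xi$. Then
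\begin{equation}\label{ibp}
\nabla^q\Phi_c(y)[\tau]=c^{-q}E[\Phi(y+c\xi)W_q(\tau)],\qquad
|\nabla^q\Phi_c(y)[\tau]|\le c^{-q}\sqrt{q!}\,|\tau| .
\end{equation}

\vskip5pt
\noindent\emph{Step 1: discretization.}
Let $\mathcal D_j$ be the partition of $[0,1]$ into cells of length $L_j=2^{-j}$, and put $m_j=nL_j$. Let $H_j\subset L^2[0,1]$ consist of the functions that are polynomials of degree at most $r$ on each cell, and let $\Pi_j$ be the orthogonal projection onto $H_j$. We write $|\cdot|$ for the $L^2$ norm, extend functions by zero, and identify $y\in H_j$ with the measure $y(t)dt$.

Fix $0<\beta<\min\{1/k,\varepsilon/(r+1)\}$ and an integer $Q\ge2/\beta$. Choose the finest level $j_*$ so that $m_*=m_{j_*}$ lies in $[n^\beta,2n^\beta)$, and write $L_*,H,\Pi$ for the objects at that level. Then
\begin{equation}\label{dim}
\dim H\le Cn/m_*=o(n),\qquad nm_*^{-(Q+1)/2}\to0 .
\end{equation}
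Define $\Pi dw\in H$ and $e_x\in H$ by $\langle\Pi dw,g\rangle=\int g\,dw$ and $\langle e_x,g\rangle=g(x)$ for $g\in H$. The function $e_x$ is supported on the cell of $x$, is zero if $x\notin[0,1]$, and satisfies $|e_x|^2\le C/L_*$.

Let $g\in\mathcal G(h)$ and let $I$ be an interval of length $L$. By Taylor's formula there is a polynomial $p$ of degree at most $r$ with
\begin{equation}\label{taylor}
\sup_I|g-p|+\mathrm{TV}_I(g-p)\le CL^r\,\mathrm{TV}_I(g^{(r)}).
\end{equation}
If $I\in\mathcal D_j$, equivalence of norms on polynomials allows us to take $p=\Pi_jg$. Integrating by parts on each finest cell gives
\[
\Big|\int(g-\Pi g)\,dw\Big|\le C(L_*/h)^r\max_{I\in\mathcal D_{j_*}}\mathrm{osc}_I\,w .
\]
With probability tending to one, every finest cell contains at most $Cm_*$ observations. The maximal oscillation is therefore $O_P(n^{-1/2}m_*\log n)$ for $w=\alpha_n^*$, by (A2) and (\ref{rep}). The same holds for $w=\B_n$, by the Brownian modulus of continuity. By (\ref{floor}), in both cases
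\begin{equation}\label{disc}
\N(dw-\Pi dw)=O_P(n^{-\varepsilon}m_*^{r+1}\log n)=o_P(1).
\end{equation}

Split each finest cell $I$ into $2r+1$ equal parts, and call the $r+1$ odd-numbered parts \emph{marked}. If $x_0,\dots,x_r$ lie one in each marked part, Lagrange interpolation gives
\begin{equation}\label{vdm}
L_*\sum_{i=0}^r g(x_i)^2\ge c\int_Ig^2,\qquad g\in H .
\end{equation}

\vskip5pt
\noindent\emph{Step 2: a Gaussian summand.}
Put $n'=2\lfloor n/4\rfloor$ and $S'=n^{-1/2}\sum_{i\le n'}z_ie_{X_i}$. Let $\mathcal A$ be generated by $X_1,\dots,X_{n'}$ and the unordered pairs $\{z_1,z_2\},\dots,\{z_{n'-1},z_{n'}\}$. Note that $\sum_{i\le n'}z_i$ is $\mathcal A$-measurable.

\begin{lemma}\label{L1}
For every sufficiently small $c_0>0$, one can construct $R,\xi\in H$ from $(X_i,Z_i)_{i\le n'}$ and auxiliary randomness so that $\xi$ is standard Gaussian, $\xi$ is independent of $(R,\mathcal A)$, and
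\[
\N(S'-R-c_0\xi)=o_P(1),\qquad |R|^2=O_P(n/m_*).
\]
\end{lemma}

\noindent\emph{Proof.}
Choose $b$ with $P(1/b\le|z_1-z_2|/2\le b)>0$. Call an odd index $i<n'$ \emph{active} if $X_i\in[0,1]$, $X_{i+1}\notin[0,1]$ and $d_i=|z_i-z_{i+1}|/2\in[1/b,b]$. With probability tending to one, every marked part contains at least $cm_*$ observations with active index. Off this $\mathcal A$-measurable event, take $R=0$ and an independent $\xi$.

On the event, form $\lfloor cm_*/p\rfloor$ disjoint groups in each cell, each with $p$ active indices from every marked part. The constant $p$ is chosen below. Condition on $\mathcal A$ and on the order within all unused pairs. Up to an additive constant,
\[
S'=\sqrt{p/m_*}\,\sum_sY_s,\qquad Y_s=p^{-1/2}\sum_{i\in s}\pm\, d_i\sqrt{L_*}\,e_{X_i},
\]
where $s$ runs over the groups and the signs are independent and fair. Identify the polynomials on a cell with $\mathbb R^{r+1}$ through the orthonormal Legendre basis. By (\ref{vdm}), the covariance $\Sigma_s$ of $Y_s$ lies between $2c_1^2\,\mathrm{Id}$ and $C\,\mathrm{Id}$, with constants independent of $p$. The moments of $Y_s$ up to order $Q$ differ from those of $N(0,\Sigma_s)$ by $O(p^{-1/2})$.

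The moment vector of a nondegenerate Gaussian law is interior to the convex hull of
\[
\{(y^a)_{1\le|a|\le Q}:y\in\mathbb R^{r+1}\}.
\]
Otherwise a supporting hyperplane would give a nonzero nonnegative polynomial with Gaussian mean zero. By compactness, a fixed neighbourhood of the moment vectors of all possible laws $N(0,\Sigma_s-c_1^2\mathrm{Id})$ is attained by laws on one finite set. Convolution with $N(0,c_1^2\mathrm{Id})$ acts on moment vectors by an invertible affine map. Hence, for a large constant $p$, there are uniformly bounded vectors $R_s$ and standard Gaussian vectors $\xi_s$, all independent, such that
\[
Y_s'=R_s+c_1\xi_s
\]
has exactly the moments of $Y_s$ up to order $Q$. Replacing every $Y_s$ by $Y_s'$ turns $S'$ into $\widetilde S=R+c_2\xi$. Here $\xi$ is standard Gaussian in $H$ and independent of $R$, and $c_2$ is nonrandom and bounded away from $0$ and $\infty$.

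To compare $S'$ with $\widetilde S$, we add noise that smooth functions cannot detect. Number the finest cells from left to right, and let $\mathcal P_l\subset H$ be the polynomials on cell $l$. Let $\mathcal T:\mathcal P_l\to\mathcal P_{l+1}$ be the linear map preserving $\int t^ay(t)dt$ for $0\le a\le r$. Its norm depends only on $r$. On the last cell put $\mathcal T=0$. With independent standard Gaussian $\zeta_l\in\mathcal P_l$, define
\[
\zeta=\sum_l(\zeta_l-\mathcal T\zeta_l).
\]
The last term is supported outside $J$. The others annihilate polynomials of degree at most $r$, and their largest $L^1$ norm is $O_P(\sqrt{L_*\log n})$. Thus (\ref{taylor}) and (\ref{floor}) give $\N(\zeta)=o_P(1)$.

In $S'+\zeta$, replace the $Y_s$ by the $Y_s'$ one at a time, treating the cells from right to left. While cell $l$ is being treated, the sum contains the independent Gaussian term
\[
\zeta_l-\mathcal T\zeta_l+c_2\xi^{(l+1)},
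\]
where $\xi^{(l+1)}$ is the component of $\xi$ in $\mathcal P_{l+1}$. Its covariance on $\mathcal P_l\oplus\mathcal P_{l+1}$ is at least $c\,\mathrm{Id}$. For the last cell, $\zeta_l$ alone serves the same purpose. By (\ref{ibp}), Taylor's formula and moment matching, each replacement changes the law by at most $Cm_*^{-(Q+1)/2}$ in total variation. There are at most $n$ replacements.

By (\ref{dim}), a conditional maximal coupling gives $S'+\zeta=\widetilde S+\zeta'$ with probability tending to one, where $\zeta'$ has the law of $\zeta$. Both estimates follow, since $S',\zeta,\zeta',\xi$ have mean squared norms $O(n/m_*)$. To pass from $c_2$ to a smaller constant $c_0$, move an independent Gaussian summand into $R$. \hfill$\Box$

\vskip5pt
\noindent\emph{Step 3: integration by parts, scale by scale.}
Fix $A,M\ge1$. Let $\mathcal F_M$ be the set of functions $\Phi:H\to[0,1]$ with $|\Phi(y)-\Phi(y')|\le\N(y-y')/M$. For a signed measure $\nu$, put
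\[
\tau_q(\nu)=n^{-q/2}\int e_x^{\otimes q}\,d\nu(x),\qquad
\Delta_q(\nu)=\sup_{\Phi\in\mathcal F_M,\ y\in H}|\nabla^q\Phi_{c_0}(y)[\tau_q(\nu)]| .
\]

\begin{lemma}\label{L2}
The following hold for large $n$.
\begin{enumerate}
\item[(a)] If $k<q\le Q$, and $\nu\ge0$ gives each finest cell mass at most $Cm_*$, then $\Delta_q(\nu)\le C_A/M+C/A$.
\item[(b)] If $k=2$, then $E\Delta_2(nF_n-nF)\le C_A/M+C/A$.
\end{enumerate}
\end{lemma}

\noindent\emph{Proof.}
Choose $j_0$ with $A\ell\le L_{j_0}<2A\ell$. Sums over $j$ run over $j_0\le j<j_*$. Put $t_j^2=4k(1+j-j_0)$, so that $t_j^2\le m_j$ for large $n$.

We first show that, for $y_j\in H_{j+1}\ominus H_j$,
\begin{equation}\label{scales}
\max_{I\in\mathcal D_j}|y_j\one_I|\le m_j^{(1-k)/2}t_j^k\ \text{ for all }j
\quad\Longrightarrow\quad \N\Big(\sum_jy_j\Big)\le C_A .
\end{equation}
The hypothesis gives $\sup|y_j|\le Ct_j^k(\ell/L_j)^{k/2}$. For $g\in\mathcal G(h)$ we have $\int|g|\le h$, and (\ref{taylor}) gives $\int|g-\Pi_jg|\le CL_j^{r+1}h^{-r}$. Hence
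\[
\sum_j|\langle g,y_j\rangle|\le C\sum_jt_j^k(\ell/L_j)^{k/2}\min(h,L_j^{r+1}h^{-r}).
\]
If $k\le2r+1$, then, apart from the polynomial factor $t_j^k$, the terms decay geometrically away from $L_j\asymp\min(h,A\ell)$. The sum is thus at most $C_A\rho_n(h)$. If $k\ge2r+2$, each of the $O(\log n)$ terms is at most $t_j^kn^{-1/2}(nh)^{-r}$. This proves (\ref{scales}) in both cases.

Next we decompose the tensor. Write $e_x^j=\Pi_je_x$. Up to symmetrization,
\[
(e_x^{j+1})^{\otimes q}-(e_x^j)^{\otimes q}
=(e_x^{j+1}-e_x^j)\otimes\sum_{a+b=q-1}(e_x^{j+1})^{\otimes a}\otimes(e_x^j)^{\otimes b}.
\]
For $I\in\mathcal D_j$, let $\tau_I$ be the integral of the right side over $I$ against $n^{-q/2}\nu$. Up to symmetrization, $\tau_q(\nu)=\tau^0+\sum_j\sum_{I\in\mathcal D_j}\tau_I$, where $\tau^0=n^{-q/2}\int(e_x^{j_0})^{\otimes q}d\nu$.

All factors of $\tau_I$ lie in the space $\mathcal E_I$ of members of $H_{j+1}$ supported on $I$, which has dimension $2r+2$. The first factor is also orthogonal to $H_j$. Let
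\[
b_I=m_j^{-q/2}\sup_p\Big|\int_Ip\,d\nu\Big|,
\]
where $p$ ranges over the functions bounded by one that are polynomials of degree at most $qr$ on each half of $I$. Taking coordinates gives $|\tau_I|\le Cb_I$. Orthogonality of different cells gives $|\tau^0|^2\le C\sum_{I\in\mathcal D_{j_0}}b_I^2$.

For a vector field $U$, write $\partial^*U=\langle U,\xi\rangle-\mathrm{div}\,U$. Then $W_q(\tau_I)=\partial^*U_I$, where $U_I$ is obtained by applying $W_{q-1}$ to the last $q-1$ factors of $\tau_I$. The field $U_I$ depends only on the projection $\xi_I$ of $\xi$ onto $\mathcal E_I$. It takes values in $\mathcal E_I\cap H_j^\perp$ and satisfies
\[
|U_I|+|\nabla U_I|\le Cb_I(1+|\xi_I|)^{q-1}.
\]
Put $\lambda_j=C_1m_j^{(1-k)/2}t_j^{k+1-q}$, where $C_1$ is a large constant. If $b_I>\lambda_j$, set $\chi_I=0$. Otherwise set $\chi_I=\min\{1,(t_j+1-|\xi_I|)_+\}$.

By (\ref{scales}), the field $U=\sum_j\sum_I\chi_IU_I$ satisfies $\N(U)\le C_A$ everywhere. Therefore
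\[
|E[\Phi(y+c_0\xi)\,\partial^*U]|=c_0\,|E\langle\nabla\Phi(y+c_0\xi),U\rangle|\le C_A/M .
\]
At a fixed level $j$, the variables $\partial^*((1-\chi_I)U_I)$ are independent and centred. Their variances are at most $Cb_I^2(e^{-t_j^2/4}+\one\{b_I>\lambda_j\})$. Now (\ref{ibp}) and $0\le\Phi\le1$ give
\begin{equation}\label{master}
\Delta_q(\nu)\le\frac{C_A}M+C\Big(\sum_{I\in\mathcal D_{j_0}}b_I^2\Big)^{1/2}
+C\sum_j\Big(\sum_{I\in\mathcal D_j}b_I^2\big(e^{-t_j^2/4}+\one\{b_I>\lambda_j\}\big)\Big)^{1/2}.
\end{equation}

In case (a), $b_I\le Cm_j^{1-q/2}\le\lambda_j$, and
\begin{equation}\label{energy}
\sum_{I\in\mathcal D_j}b_I^2\le Cnm_j^{-k}\le CA^{-k}2^{k(j-j_0)}.
\end{equation}
Since $e^{-t_j^2/4}\le e^{-k(j-j_0)}$, the last two terms of (\ref{master}) are at most $CA^{-k/2}\le C/A$.

In case (b), Bernstein's inequality, applied to a basis of the polynomials $p$, gives
\[
P(\sqrt{m_j}\,b_I>t)\le C\exp\{-c\min(t^2,t\sqrt{m_j})\}.
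\]
So $Eb_I^2\le C/m_j$, and $E[b_I^2;\,b_I>\lambda_j]\le Ce^{-t_j^2/4}/m_j$ if $C_1$ is large. Thus (\ref{energy}) holds in mean, and Jensen's inequality in (\ref{master}) completes the proof. \hfill$\Box$

\vskip5pt
Part (a) is unaffected by centring. Suppose also that $\nu(\mathbb R)\le n$, and let $v\in H$ satisfy $|v|\le C$. Orthogonality of cells gives $|\tau_b(\nu)|\le C\sqrt n\,m_*^{(1-b)/2}$ for $1\le b\le Q$, while $|\tau_0(\nu)|\le n$. Expanding the tensor power yields
\begin{equation}\label{centre}
\Big|n^{-q/2}\int(e_x-v)^{\otimes q}d\nu-\tau_q(\nu)\Big|
\le C\sum_{a=1}^qn^{-a/2}|\tau_{q-a}(\nu)|\le Cm_*^{-1/2},\qquad 3\le q\le Q .
\end{equation}

\vskip5pt
\noindent\emph{Step 4: replacement.}
Let $\mathcal X$ be the trivial $\sigma$-field in (P1), and the $\sigma$-field of the sample in (P2) and (P3). For random vectors in $H$, write $Y\approx Y'$ if, for all $A,M\ge1$,
\[
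\limsup_n E\sup_{\Phi\in\mathcal F_M}\big|E[\Phi(Y)-\Phi(Y')\mid\mathcal X]\big|\le C_A/M+C/A .
\]
This relation may be chained finitely many times. It holds if $\N(Y-Y')=o_P(1)$. It also holds if the total variation distance of the conditional laws is $o_P(1)$.

Put $v_0=Ee_{X_1}$ and $v_n=n^{-1}\sum_ie_{X_i}$. Then $|v_0|\le C$ and $E|v_n-v_0|^2\le C/m_*$. Let $v=v_0$ in (P1) and $v=v_n$ otherwise, and set
\[
V_i=n^{-1/2}z_i(e_{X_i}-v),\qquad S_1=\sum_{i\le n'}V_i,\qquad S_2=\sum_{n'<i\le n}V_i .
\]
Given $\mathcal X$, let $G_1,G_2$ be centred Gaussian vectors with the covariances of $S_1,S_2$, independent of each other and of everything else.

\vskip3pt
(i) \emph{We have $\Pi d\alpha_n^*\approx S_1+S_2$.} By (\ref{rep}) and Lemma \ref{L1}, up to errors that are $o_P(1)$ in $\N$,
\[
S_1+S_2=R_1+c_0\xi,\qquad
\Pi d\alpha_n^*=\frac{R_1+\sqrt n\,\bar z\,(v-v_n)+c_0\xi}{1+\sigma\bar z}.
\]
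Here $|R_1|^2=O_P(n/m_*)$, and $\xi$ is independent of $(R_1,\bar z,X_1,\dots,X_n)$. Given these variables, both right sides are Gaussian. Their means differ by $O_P(m_*^{-1/2})$ in norm. Their covariances are multiples of the identity with ratio $1+O_P(n^{-1/2})$. Since $\dim H=o(n)$, their relative entropy is $o_P(1)$, and Pinsker's inequality applies.

\vskip3pt
(ii) \emph{Let $a\in\{1,2\}$. If, given $\mathcal X$, the vectors $Y,\xi,S_a,G_a$ are independent and $\xi$ is standard Gaussian, then}
\[
Y+c_0\xi+S_a\approx Y+c_0\xi+G_a .
\]
In (P1), replace the i.i.d.\ vectors $V_i$ one at a time by Gaussian vectors $\Gamma_i$ with the same covariance. Expand $\Phi_{c_0}$ to order $Q$ at each replacement. By (\ref{ibp}) and (\ref{dim}), the remainders sum to $o(1)$. The terms of order at most two cancel. The odd moments of $\Gamma_i$ vanish. Since its covariance is at most $Cn^{-1}\mathrm{Id}$, for even $q\ge4$ we have
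\[
n\,|E\Gamma_i^{\otimes q}|\le Cn\big(\sqrt{\dim H}/n\big)^{q/2}\le C/m_* .
\]
Finally,
\[
nEV_i^{\otimes q}=Ez^q\cdot n^{-q/2}\int(e_x-v)^{\otimes q}\,d(nF).
\]
This vanishes for $3\le q\le k$. For $q>k$, apply (\ref{centre}), (\ref{ibp}) and Lemma \ref{L2}(a).

In (P2) and (P3), condition on a sample with at most $Cm_*$ points in each finest cell; then $|v_n|\le C$. We use the cumulant expansion \cite{Barbour}, \cite[Proposition 3.1]{LP}: if $\phi$ has $Q$ bounded continuous derivatives, then
\[
\Big|Ez\phi(z)-\sum_{q=1}^Q\frac{\kappa_q}{(q-1)!}E\phi^{(q-1)}(z)\Big|\le C_Q\,E|z|^{Q+1}\sup|\phi^{(Q)}| .
\]
Put $u_i=n^{-1/2}(e_{X_i}-v)$ and $Y_t=Y+\sum_i(\sqrt t\,z_i+\sqrt{1-t}\,z_i')u_i$. The $z_i'$ are independent standard normal variables, and $i$ runs over the indices of $S_a$. The term $q=2$ cancels against the Gaussian contribution, and $\kappa_q=0$ for $3\le q\le k$. Hence, conditionally,
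\[
\frac d{dt}E\Phi_{c_0}(Y_t)=\sum_{q=k+1}^Q\frac{\kappa_qt^{q/2-1}}{2(q-1)!}\,
E\nabla^q\Phi_{c_0}(Y_t)\Big[\sum_iu_i^{\otimes q}\Big]+O\big(nm_*^{-(Q+1)/2}\big).
\]
Apply (\ref{centre}) and Lemma \ref{L2}(a) to the counting measure of these $X_i$, and integrate over $0<t<1$.

\vskip3pt
(iii) \emph{We have $S_1+S_2\approx G_1+G_2$.} Put $R_0=R-n^{-1/2}v\sum_{i\le n'}z_i$. Lemma \ref{L1} and (ii) give
\[
S_1+S_2\approx R_0+c_0\xi+S_2\approx R_0+c_0\xi+G_2\approx S_1+G_2 .
\]
Let $\mu$ be the law of $X_1$ in (P1), and the empirical law of $X_{n'+1},\dots,X_n$ otherwise. For $g\in H$, the Cauchy--Schwarz inequality gives
\[
\mathrm{Var}(\langle G_2,g\rangle\mid\mathcal X)\ge\tfrac12\mathrm{Var}_\mu(g)\ge\tfrac12(1-\mu[0,1])\int g^2d\mu .
\]
With probability tending to one, $1-\mu[0,1]\ge c$ and every marked part has $\mu$-mass at least $cL_*$. By (\ref{vdm}), the covariance of $G_2$ is then at least $c_0^2\mathrm{Id}$, provided $c_0$ was chosen small. So $G_2$ contains an independent summand distributed as $c_0\xi$. A second application of (ii) gives $S_1+G_2\approx G_1+G_2$.

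\vskip3pt
(iv) \emph{We have $G_1+G_2\approx\Pi d\B_n$.} In (P1) and (P3) the conditional laws are equal. In (P2) the two conditional covariances differ by
\[
\tau=\tau_2(nF_n-nF)-(v_n^{\otimes2}-v_0^{\otimes2}).
\]
As in (iii), both are at least $c_0^2\mathrm{Id}$ with probability tending to one. Interpolating between them bounds the difference of expectations by $\frac12\sup_y|\nabla^2\Phi_{c_0}(y)[\tau]|$. Now use Lemma \ref{L2}(b), (\ref{ibp}) and $|v_n-v_0|=o_P(1)$.

\vskip5pt
\noindent\emph{Step 5: the coupling.}
We have shown that $\Pi d\alpha_n^*\approx\Pi d\B_n$. Apply Kantorovich--Rubinstein duality to the cost $\min(1,\N/M)$, with a measurable choice of optimal conditional couplings \cite[Theorem 5.10 and Corollary 5.22]{Villani}. Choose $A$ large and then $M$ large. For each $\eta>0$ this gives a number $M(\eta)$ and, for all large $n$, a coupling given $\mathcal X$ with
\begin{equation}\label{eta}
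P(D>M(\eta))\le\eta,\qquad D=\N(\Pi d\alpha_n^*-\Pi d\B_n).
\end{equation}

It remains to find one coupling that serves for all $\eta$. In (P2) and (P3), attach the sample to each of the two vectors, and put $D=\infty$ when the samples differ. Let $\pi$ be any coupling with $D<\infty$, let $t\ge0$, and let $\pi'$ satisfy (\ref{eta}) with $\eta^2$ in place of $\eta$. Alternating the conditional laws of $\pi'$ and $\pi$ gives a stationary Markov chain $(x_i,y_i)$ with
\[
(x_i,y_i)\sim\pi,\qquad (x_i,y_{i+1})\sim\pi' .
\]
Let $\vartheta\ge1$ be its first return time to $\{D>t\}$. By Kac's theorem \cite{Kac}, the first return preserves the restriction of $\pi$ to this set, and $E[\vartheta;\,D(x_0,y_0)>t]\le1$.

On $\{D(x_0,y_0)>t\}$, replace $y_0$ by $y_\vartheta$. The marginals are unchanged. Outside an event of probability at most $2\eta$, any such replacement has $\vartheta\le1/\eta$ and $D(x_i,y_{i+1})\le M(\eta^2)$ for all $i<\vartheta$. By the triangle inequality, the new coupling has
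\[
P(D>t')\le2\eta,\qquad t'=(t+M(\eta^2))/\eta .
\]
Start from $t=0$ and repeat this with $\eta=2^{-i}$, $1\le i\le i_n$, where $i_n\to\infty$ slowly enough for (\ref{eta}) to apply. The thresholds increase and do not depend on $n$. No step alters pairs below an earlier threshold. Hence the final couplings have $D=O_P(1)$.

Finally, draw the full sample and weights, and the full bridge, from their conditional laws given the coupled objects. The bridge is admissible, and (\ref{disc}) completes the proof. \hfill$\Box$

\vskip7pt
\noindent{\bf Proof of Proposition \ref{low}.}
If $Ez^3\neq0$, the assertion for (P2) follows from that for (P1). So in (P2) we assume $Ez^3=0$. Put $q=4$ in (P2) and $q=k+1$ otherwise. Write $\widetilde F=F_n$ in (P3) and $\widetilde F=F$ otherwise. Let $m=nL$ and $a=L/h$.

\vskip5pt
\noindent\emph{Step 1: test functions.}
Let $\omega(v)$ be the jump of $K^{(r)}$ at $v$. There is a finitely supported signed measure $\varrho$ with $\sum_v(\omega*\varrho)(v)^q\ne0$. Otherwise polarization would give
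\[
\sum_v\omega(v)\omega(v+y_2)\cdots\omega(v+y_q)=0\quad\text{for all }y_2,\dots,y_q .
\]
Taking Fourier transforms would give $\hat\omega(s_2)\cdots\hat\omega(s_q)\hat\omega(-s_2-\cdots-s_q)\equiv0$. This is impossible, because $\hat\omega$ is a nonzero entire function by (K1) and (K2).

Put $\nu=dK^{(r)}*\varrho$, and let $\psi$ be the $(r+1)$-fold convolution of $\one_{[0,1)}$. The function
\[
g(y)=\int\psi\Big(\frac{y-v}a\Big)d\nu(v)
\]
is $a^{-r}$ times the $(r+1)$th backward difference of $K*\varrho$ with step $a$. Take $N\asymp1/L$ points $x_j$, spaced by $L$, in the middle half of $J$, and set $g_j(s)=g((x_j-s)/h)$. For large $n$,
\begin{equation}\label{test}
\max_j\Big|\int g_j\,d(\alpha_n^*-\B_n)\Big|\le C(h/L)^rD_n(h).
\end{equation}
The integer translates of $\psi$ sum to one, so
\begin{equation}\label{overlap}
\sum_j|g_j|\le C,\qquad\int|g_j|\le CL .
\end{equation}
Writing $g^q$ as an integral against $\nu^{\otimes q}$, we obtain by dominated convergence
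\[
a^{-1}\int g^q\longrightarrow\sum_v\nu(\{v\})^q\int\psi^q\ne0\qquad(a\to0).
\]
The supports of the $g_j$ have length $O(h)\to0$, and $f$ is continuous. Thus, if $a_\eta$ is small, the numbers $\int g_j^q\,dF$ have a common sign and modulus at least $cL$.

Since $m\ge n^\beta$, Bernstein's inequality shows that, with probability tending to one, the same holds with $F_n$ in place of $F$, and $\max_j\int|g_j|\,dF_n\le CL$. In (P3), the expectations in Steps 2 and 3 are conditional on such a sample.

Let $\zeta$ be a standard normal variable independent of everything else, and put
\[
Y_j=\sum_{i=1}^nz_ig_j(X_i),\qquad
G_j=\sqrt n\int g_j\,d\B_n+\sqrt n\,\zeta\int g_j\,d\widetilde F .
\]
The $G_j$ are centred Gaussian, conditionally on the sample in (P3), with covariances $n\int g_jg_l\,d\widetilde F$. Bernstein's inequality also gives $\max_j|Y_j|\le Cm$ with probability tending to one. By (\ref{rep}) and (\ref{test}), with probability tending to one,
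\begin{equation}\label{link}
n^{-1/2}\max_j|Y_j-G_j|\le C(h/L)^rD_n(h)+CL\big(|\zeta|+\sqrt n\,|\bar z|\big).
\end{equation}

\vskip5pt
\noindent\emph{Step 2: the exponential moments differ.}
Put $V_j=\sum_ig_j(X_i)^2$ in (P2), and $V_j=0$ otherwise. For $1\le t\le\log n$, let $\theta=\sqrt{t/m}$, which tends to zero. Define
\[
d_j=\log Ee^{\theta(Y_j+V_j)}-\log Ee^{\theta(G_j+V_j)},
\]
and write $\varphi(s)=Ee^{sz}$. In (P1),
\begin{align*}
d_j&=n\log\int\varphi(\theta g_j)\,dF-\frac{n\theta^2}2\int g_j^2dF\\
&=\frac{Ez^{k+1}}{(k+1)!}\,n\theta^{k+1}\int g_j^{k+1}dF+O(m\theta^{k+2}+mL\theta^4).
\end{align*}
The coefficient is nonzero: either $k=2$ and $Ez^3\ne0$, or $k=3$ and $Ez^4\ge1$. In (P2), $G_j$ is independent of $V_j$ and $Ez^3=0$, so
\begin{align*}
d_j&=n\log\frac{\int e^{\theta g_j^2}\varphi(\theta g_j)\,dF}{\int e^{\theta g_j^2}\,dF}-\frac{n\theta^2}2\int g_j^2dF\\
&=\frac{n\theta^3}2\int g_j^4\,dF+O(m\theta^4+mL\theta^3).
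\end{align*}
In (P3), $\kappa_{k+1}\ne0$ and
\[
d_j=\frac{\kappa_{k+1}}{(k+1)!}\,n\theta^{k+1}\int g_j^{k+1}dF_n+O(m\theta^{k+2}).
\]
In every case the $d_j$ have a common sign, and
\begin{equation}\label{gap}
|d_j|\ge cm\theta^{k+1}=c\,\theta\sqrt n\,L\,(ut)^{k/2}.
\end{equation}

\vskip5pt
\noindent\emph{Step 3: averaging over the windows.}
Let $U_j$ and $U_j'$ be $e^{\theta(Y_j+V_j)}$ and $e^{\theta(G_j+V_j)}$, each divided by its mean. Put $w_{jl}=L^{-1}\int|g_jg_l|\,d\widetilde F+L$. By (\ref{overlap}), $\sum_lw_{jl}\le C$.

The factor contributed by observation $i$ to $e^{\theta(Y_j+V_j)}$, or to $e^{\theta V_j}$, differs from one by at most
\[
C\theta\,|g_j(X_i)|\,(1+|z_i|)\,e^{C\theta|z_i|}.
\]
Hence the absolute covariances between the factors for $j$ and for $l$, summed over $i$, are at most $Ctw_{jl}$. Also $\theta^2|\mathrm{Cov}(G_j,G_l)|\le tw_{jl}$. Independence across observations, and of $(G_j)$ from $(V_j)$, now gives
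\[
|\log EU_jU_l|+|\log EU_j'U_l'|\le Ctw_{jl}.
\]
The averages $\bar U$ and $\bar U'$ over $j$ therefore have mean one and variance at most $e^{C_2t}L$, for some constant $C_2\ge1$.

Take $t=C_2^{-1}\log u$, which is at least one if $a_\eta$ is small. Both variances are then at most $uL=\ell\to0$. By Chebyshev's inequality, $|\log(\bar U/\bar U')|\le C_\eta\sqrt\ell$ with probability at least $1-\eta/2-o(1)$.

On the other hand, $\log(U_j/U_j')=\theta(Y_j-G_j)-d_j$. Since the $d_j$ have a common sign,
\[
|\log(\bar U/\bar U')|\ge\min_j|d_j|-\theta\max_j|Y_j-G_j| .
\]
Combine this with (\ref{link}), (\ref{gap}) and $\sqrt\ell/\theta\le\sqrt n\,L\sqrt u$. With probability at least $1-\eta-o(1)$,
\[
C(h/L)^rD_n(h)\ge L\big\{c(u\log u)^{k/2}-C_\eta\sqrt u\big\}.
\]
Since $u\ge1/a_\eta$ and $k\ge2$, the second term in braces is at most half the first when $a_\eta$ is small enough. \hfill$\Box$

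\end{document}
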